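\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array,enumitem,titlesec}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=2.4em}
\titleformat{\section}{\normalfont\large\bfseries}{\thesection.}{0.65em}{}
\titleformat{\subsection}{\normalfont\normalsize\bfseries}{\thesubsection.}{0.65em}{}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prb}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\pg}{p_{\mathrm g}}
\newcommand{\pb}{p_{\mathrm b}}
\newcommand{\pbar}{\overline p}
\newcommand{\Rop}{\mathcal R_{\mathrm{op}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

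\begin{document}
\begin{center}
{\fontsize{16}{20}\selectfont\bfseries
Capacity of a Mixed Binary Erasure Multiple-Access Channel\\[2pt]
with Causal Observation: A Proof without State Estimation\par}
\vspace{8pt}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We give a short proof of Meng's capacity theorem for a two-user binary channel observed through one of two erasure ports. The ports deliver the modulo-two sum of the inputs with known probabilities $\pg>\pb$, and a hidden fair bit, constant over the block, decides which port is which. The senders have no feedback and switching is free. Under causal port selection the capacity region is $R_1+R_2\le\pg$ at every average-error threshold below one, with a strong converse. The earlier proofs identify the hidden state and then analyze the rank of a random linear code. Here the receiver leaves a port whenever its count of delivered bits falls a prescribed amount behind the rate $\pg$. One event, controlled by Kolmogorov's inequality, bounds the count from above for every policy and from below for this rule. Counting and a union bound finish the proof. The same two steps recover the fixed-port and open-loop sum capacities, $\pb$ and $(\pg+\pb)/2$, at error thresholds below one half.
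\end{abstract}

\section{Introduction}

When a channel is drawn at random once per block, reliable rates are governed by the unfavorable draws. Han and Yagi~\cite{HanYagi} develop the resulting $\varepsilon$-capacity theory for multiple-access channels. Actions that influence what a terminal observes are the subject of the probing-capacity work of Asnani, Permuter, and Weissman~\cite{Asnani}. Meng~\cite{Meng} combines the two themes in a model whose receiver chooses, slot by slot, between a good and a bad erasure port without being told which is which. The main theorem of that paper states that causal choice attains the sum rate $\pg$ of the good port and that a strong converse holds. At error thresholds below one half, fixed and predetermined choices attain only $\pb$ and $(\pg+\pb)/2$.

Meng proves achievability twice, and both proofs establish that the receiver finds the good port. The first reserves pilot slots, bounds the probability of a wrong decision by Hoeffding's inequality, and applies a law of large numbers to the remaining slots. The second follows the posterior of the state, using an affinity recursion, the Borel--Cantelli lemma, and a martingale strong law. Each ends with the rank formula for random binary matrices. The converse is a separate argument that simulates the receiver on an enhanced channel.

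We prove the same capacity results without estimating the state. The receiver abandons a port once the current visit has fallen more than $a$ bits behind the rate $\pg$. By construction, no visit loses more than $a+1$ bits, however the port behaves. If the good port stays within $a$ of its mean on every interval, it is never abandoned, so there are at most two visits. This condition on the good port also gives the converse. The whole causal theorem therefore rests on one concentration bound. Pilots, a wrong-port probability, channel simulation, and linear algebra are all unnecessary.

The individual devices are known. Output counting is the standard erasure-channel converse~\cite{PPV} and is also the core of Meng's. Meng generates erasures from common uniform variables in a finite-block bound~\cite[eq.~(35)]{Meng}, and conditions on seeds and erasure patterns in a companion paper~\cite{MengIC}. Random coding with a union bound is due to Shannon~\cite{Shannon}. Discarding an arm after poor performance is a classical bandit strategy~\cite{Robbins,Berry}, and the value of knowing the best mean is studied in~\cite{LaiRobbins,BPR}. Our contribution is to choose a rule of this kind whose analysis is deterministic on the event used for the converse.

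\section{Channel Model and Observation Policies}

\subsection{Inputs, ports, and records}

Sender $i\in\{1,2\}$ maps a message $J_i$, uniform on $\{1,\dots,M_i\}$, to a word $u_i(J_i)\in\F_2^n$. The map is deterministic and uses neither state information nor feedback. For $j=(j_1,j_2)$, write
\[
 x(j)=u_1(j_1)\oplus u_2(j_2),\qquad J=(J_1,J_2),\qquad k=\log_2(M_1M_2).
\]
The payload $k$ need not be an integer.

A fair bit $H$ names the good port. Given known parameters $0<\pb<\pg<1$, let $p_{hs}=\pg$ if $s=h$ and $p_{hs}=\pb$ otherwise. In slot $t$ the receiver selects one port $S_t\in\{0,1\}$, at no cost, and sees $Y_t$:
\begin{equation}
 S_t=\pi_t(S^{t-1},Y^{t-1},V),\qquad
 Y_t=\begin{cases}x_t(J),&W_t\le p_{HS_t},\\ \bot,&W_t>p_{HS_t}.\end{cases}
 \label{eq:model}
\end{equation}
Here $V$ is the receiver's random seed, each $W_t$ is uniform on $[0,1]$, and $J_1,J_2,H,V,W_1,\dots,W_n$ are independent. Since $W_t$ is independent of $(J,H,V,S^t,Y^{t-1})$, this is exactly the channel of~\cite[eqs.~(2)--(5)]{Meng}. The decision $\widehat J$ is a function of the record $(V,S^n,Y^n)$, with any decoder randomization included in $V$.

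\subsection{Policy classes and error criterion}

We call $\omega=(H,V,W^n)$ the \emph{noise}. It is independent of $J$. Let $\cA=\{t:Y_t\ne\bot\}$ and $N=|\cA|$.

A \emph{causal} policy is any choice of the maps $\pi_t$; it may use the codebooks and the received bit values. A \emph{flag} policy uses only $V$, its earlier ports, and the positions of earlier erasures. Under a given flag policy, induction in~\eqref{eq:model} shows that $\cA$ is a function of $\omega$ alone. An \emph{open-loop} policy is a flag policy for which $S^n$ depends only on $V$. It is a \emph{fixed-port} policy if also $S_1=\dots=S_n$.

\begin{definition}[Capacity region]
Let $P_e=\Prb(\widehat J\ne J)$, averaged over messages and noise, and let $0\le\varepsilon<1$. The region $\Rop(\varepsilon)$ is the closure of the set of nonnegative pairs $(R_1,R_2)$ for which some sequence of codes and causal policies satisfies
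\[
 \limsup_{n\to\infty}P_e\le\varepsilon,\qquad
 \liminf_{n\to\infty}\frac{\log_2M_i}{n}\ge R_i\quad(i=1,2).
\]
Restricting the policies defines the open-loop and fixed-port regions.
\end{definition}

We write $\Delta(c)=\{(R_1,R_2):R_1,R_2\ge0,\ R_1+R_2\le c\}$.

\section{Capacity under Causal and Predetermined Observation}

The only result we quote is Kolmogorov's inequality~\cite[Theorem~22.4]{Billingsley}. If $Z_1,\dots,Z_n$ are the partial sums of independent centered variables of finite variance, then
\begin{equation}
 \Prb\Bigl\{\max_{t\le n}|Z_t|\ge b\Bigr\}\le\frac{\operatorname{Var}Z_n}{b^2},\qquad b>0.
 \label{eq:kolmogorov}
\end{equation}

\begin{theorem}[Causal capacity and strong converse; Meng~{\cite[Theorem~2]{Meng}}]
\label{thm:causal}
For the channel~\eqref{eq:model},
\[
 \Rop(\varepsilon)=\Delta(\pg),\qquad 0\le\varepsilon<1.
\]
Moreover, $P_e\to1$ for every sequence of codes and causal policies with $\liminf k/n>\pg$.
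\end{theorem}

\begin{proof}
Put $a=n^{2/3}$ and $\eta=n/a^2+2^{-a}$, so that $a/n\to0$ and $\eta\to0$. We show that, for all $M_1,M_2$,
\begin{enumerate}[label=(\roman*)]
\item if $k\ge n\pg+2a$, every code and policy have $P_e\ge1-\eta$;
\item if $k\le n\pg-3a-2$, some code and policy have $P_e\le\eta$.
\end{enumerate}
The strong converse follows from (i). With $M_i=\lceil2^{nR_i}\rceil$, (ii) gives every pair with $R_1+R_2<\pg$, and hence the closed region.

Let $\cG=\{t:W_t\le\pg\}$ be the set of slots in which the good port would deliver. Let $\cT$ be the event that
\begin{equation}
 \bigl|\,|\cG\cap I|-\pg|I|\,\bigr|\le a\qquad\text{for every interval $I$ of slots}.
 \label{eq:typical}
\end{equation}
The deviation on $I=(s,t]$ is $Z_t-Z_s$, where $Z_t=|\cG\cap(0,t]|-\pg t$. Since $\operatorname{Var}Z_n\le n/4$, inequality~\eqref{eq:kolmogorov} with $b=a/2$ gives $\Prb(\cT^c)\le n/a^2$.

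\smallskip
\emph{Converse.} Fix $\omega$. Both ports erase every slot outside $\cG$, so the recursion~\eqref{eq:model} determines the record from the bits $(x_t(J))_{t\in\cG}$. The decoder thus has at most $2^{|\cG|}$ possible outputs, while $J$ is uniform on $2^k$ pairs. Therefore
\begin{equation}
 \Prb(\widehat J=J\mid\omega)\le2^{|\cG|-k}.
 \label{eq:count}
\end{equation}
On $\cT$ we have $|\cG|\le n\pg+a\le k-a$, which proves (i).

\smallskip
\emph{Achievability.} A \emph{visit} is a maximal run of consecutive slots at one port. Start at port $0$ and use the following flag policy.
\begin{quote}
After each slot, change port if and only if the current visit, of length $\ell$ so far, has delivered fewer than $\ell\pg-a$ bits.
\end{quote}
A visit of total length $\ell$ delivers at least $(\ell-1)\pg-a$ bits, since it was not ended one slot earlier; for $\ell=1$ the bound is trivial. On $\cT$ the good port is never left, by~\eqref{eq:typical}. There are then at most two visits, and summing over them gives
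\begin{equation}
 N\ge n\pg-2(a+1)\ge k+a\qquad\text{on }\cT.
 \label{eq:visits}
\end{equation}

Draw all $M_1+M_2$ codewords independently and uniformly from $\F_2^n$, independently of $(J,\omega)$. Decode to the first pair $j$ for which $x(j)$ matches the output on $\cA$. If $j\ne j'$, some codeword occurs exactly once among the four terms of $x(j)\oplus x(j')$, so this sum is uniform. The noise determines $\cA$. Given $(J,\omega)$, each wrong pair therefore matches with probability $2^{-N}$, and on average over the codewords
\begin{equation}
 \Prb(\widehat J\ne J\mid\omega)\le2^{k-N}.
 \label{eq:union}
\end{equation}
By~\eqref{eq:visits}, the average error is at most $\Prb(\cT^c)+2^{-a}\le\eta$. Some choice of codewords does no worse, which proves (ii).
\end{proof}

The other two observation classes need no further coding argument.

\begin{theorem}[Predetermined observation; Meng~{\cite[Theorem~3]{Meng}}]
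\label{thm:open}
For the channel~\eqref{eq:model}, put $\pbar=(\pg+\pb)/2$. If $0\le\varepsilon<1/2$, the fixed-port region is $\Delta(\pb)$ and the open-loop region is $\Delta(\pbar)$, the latter attained by using the ports equally often. If $1/2\le\varepsilon<1$, both regions are $\Delta(\pg)$.
\end{theorem}

\begin{proof}
Keep $a$ and $\eta$ as above and fix an open-loop policy. The noise determines $\cA$, so~\eqref{eq:union} holds for the random code, and~\eqref{eq:count} holds for every code with $\cA$ in place of $\cG$. Put $\mu_h=\sum_tp_{hS_t}$. Given $(H,V)$, the count $N$ is a sum of independent indicators and has mean $\mu_H$. Thus $\Prb\{|N-\mu_H|>a\}\le n/a^2$ by~\eqref{eq:kolmogorov}, and
\begin{align}
 P_e&\ge\Prb\{\mu_H\le k-2a\}-\eta&&\text{for every code of sizes }M_1,M_2,\label{eq:open-lower}\\
 P_e&\le\Prb\{\mu_H<k+2a\}+\eta&&\text{for some code of sizes }M_1,M_2.\label{eq:open-upper}
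\end{align}

Every schedule has $\mu_0+\mu_1=2n\pbar$, and $H$ is a fair bit independent of the schedule. Hence $\Prb\{\mu_H\le n\pbar\}\ge1/2$, and~\eqref{eq:open-lower} forces $\liminf P_e\ge1/2$ at sum rates above $\pbar$. Giving $\lfloor n/2\rfloor$ slots to port $0$ makes $\mu_H\ge n\pbar-1$ in both states. By~\eqref{eq:open-upper}, all sum rates below $\pbar$ then admit vanishing error.

At a fixed port, $\mu_H$ equals $n\pb$ or $n\pg$, each with probability one half. Sum rates above $\pb$ force $\liminf P_e\ge1/2$ by~\eqref{eq:open-lower}. By~\eqref{eq:open-upper}, sum rates below $\pb$ admit vanishing error, and those below $\pg$ admit $\limsup P_e\le1/2$. Finally, the fixed-port region lies in the open-loop region, which lies in $\Delta(\pg)$ by Theorem~\ref{thm:causal}.
\end{proof}

\section{Scope of the Argument}

\subsection{Comparison with the earlier proofs}

Table~\ref{tab:compare} lists the steps in the three proofs of the causal theorem. The main saving is in the second and third rows. The earlier arguments first show that the selected port is usually correct and then prove concentration of the resulting count. Inequality~\eqref{eq:visits} replaces both steps. It holds on $\cT$ even if the receiver spends the entire block at the bad port, because a port that is never abandoned has delivered enough bits.

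\begin{table}[htbp]
\centering\small
\caption{Ingredients of the proofs that $\Rop(\varepsilon)=\Delta(\pg)$.}
\label{tab:compare}
\smallskip
\begin{tabularx}{\linewidth}{lYYY}
\toprule
Step & Pilot proof \cite[Theorem~2]{Meng} & Posterior proof \cite[Theorem~6]{Meng} & Present proof\\
\midrule
Port choice & Pilot phase, count comparison, data phase & Posterior log odds & One threshold\\
\addlinespace
Wrong-port bound & Hoeffding's inequality & Affinity recursion, Borel--Cantelli & None\\
\addlinespace
Delivered bits & Law of large numbers & Martingale strong law & Two visits on $\cT$\\
\addlinespace
Coding & Random linear codes, rank formula & As in the pilot proof & Random words, union bound\\
\addlinespace
Converse & Simulation, counting, binomial tail & As in the pilot proof & Counting on $\cT$\\
\bottomrule
\end{tabularx}
\end{table}

The threshold rule is chosen for ease of proof. It may give up about $a$ bits before switching, whereas Meng's posterior rule has a bounded expected loss for fixed $\pg>\pb$. That refinement and the exact finite-block calculations of~\cite{Meng} are separate results, which we neither use nor reprove.

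\subsection{Independence from the inferior ports}

The proof of Theorem~\ref{thm:causal} never uses the distribution of $H$, and it uses $\pb$ only through $\pb\le\pg$. Statements (i) and (ii) also hold for every $a>0$. The same argument consequently covers a wider model.

\begin{proposition}[Several ports]
\label{prop:ports}
Fix $L\ge2$ and $0<\pg<1$. In~\eqref{eq:model}, allow $L$ ports, any distribution of $H$ on a finite set, and slot-dependent delivery probabilities $p_{hs}(t)\in[0,\pg]$. Suppose that for each $h$ some port $s$ has $p_{hs}(t)=\pg$ for all $t$. For $a>0$, put $\eta=n/a^2+2^{-a}$.

If $k\ge n\pg+2a$, every code and causal policy have $P_e\ge1-\eta$. If $k\le n\pg-(L+1)a-L$, some code and causal policy have $P_e\le\eta$. In particular, the conclusions of Theorem~\ref{thm:causal} hold.
\end{proposition}

\begin{proof}
All ports erase the slots outside $\cG$, so~\eqref{eq:count} still applies. For achievability, let the threshold rule move through the ports cyclically. On $\cT$ it never leaves a port whose delivery probability is constantly $\pg$, so it makes at most $L$ visits. Hence $N\ge n\pg-L(a+1)\ge k+a$ on $\cT$, and~\eqref{eq:union} gives the error bound. The choice $a=n^{2/3}$ yields the last assertion.
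\end{proof}

\section{Conclusion}

Meng's causal capacity theorem follows from one property of the good port: with high probability, its deliveries are close to their mean on every interval. This property limits the number of records that any policy can produce. It also keeps a threshold rule from leaving the good port, which confines the loss to two visits. Counting and random coding turn these facts into the strong converse and the direct theorem. Applied to predetermined schedules, they give the other two sum capacities, $\pb$ and $(\pg+\pb)/2$, at error thresholds below one half.

\begin{thebibliography}{99}
\small
\bibitem{HanYagi}
T.~S. Han and H.~Yagi, ``Information-spectrum methods for multiple-access channels,'' Parts I and II, arXiv:2609.18352 and arXiv:2611.16653, 2026.

\bibitem{Asnani}
H.~Asnani, H.~Permuter, and T.~Weissman, ``Probing capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~7317--7332, 2011.

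\bibitem{Meng}
X.~Meng, ``Capacity of a mixed multiple-access channel with causal observation,'' arXiv:2609.22391, 2026.

\bibitem{PPV}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~2307--2359, 2010.

\bibitem{MengIC}
X.~Meng, ``Interference-free capacity of a binary interference channel with causal observation,'' arXiv:2609.22389, 2026.

\bibitem{Shannon}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423 and 623--656, 1948.

\bibitem{Robbins}
H.~Robbins, ``Some aspects of the sequential design of experiments,'' \emph{Bull. Amer. Math. Soc.}, vol.~58, pp.~527--535, 1952.

\bibitem{Berry}
D.~A. Berry, R.~W. Chen, A.~Zame, D.~C. Heath, and L.~A. Shepp, ``Bandit problems with infinitely many arms,'' \emph{Ann. Statist.}, vol.~25, pp.~2103--2116, 1997.

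\bibitem{LaiRobbins}
T.~L. Lai and H.~Robbins, ``Optimal sequential sampling from two populations,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~81, pp.~1284--1286, 1984.

\bibitem{BPR}
S.~Bubeck, V.~Perchet, and P.~Rigollet, ``Bounded regret in stochastic multi-armed bandits,'' arXiv:1302.1611, 2013.

\bibitem{Billingsley}
P.~Billingsley, \emph{Probability and Measure}, 3rd ed. New York: Wiley, 1995.
\end{thebibliography}

\end{document}
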